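\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eop}{{\hfill $\blacksquare$}}

\title{\Large \bf
ABRA revisited: A short proof that it avoids low-quality Nash equilibria in two-player submodular games
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the Approximate Best Response Algorithm (ABRA) of Singh and Brown for two agents with marginal contribution utilities and a normalised, non-decreasing, submodular objective whose optimal value is 1. For noise parameter $0\le\beta<\frac12$ and rationality parameter $0<p<1$, their main result says that every absorbing state is a Nash equilibrium of value above $\frac12+\beta$. It also says that in a recurrent class with no optimal profile, the worst value exceeds $\frac12-\frac\beta2$, and the best value exceeds $\frac12+\beta$ by more than any shortfall of the worst value below $\frac12$. We give a short direct proof. In such a class, every move of an agent ends above the value that this agent's optimal action would attain alone. This yields three linear inequalities, and the result follows by addition. The same argument recovers the known bounds for classes that contain an optimal profile, and shows that the stationary expected objective on any other class exceeds $\frac12+p\beta$.
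\end{abstract}

\section{INTRODUCTION}

A common way to coordinate a team of agents is to give each a utility function and let them adapt to one another (see \cite{marden}). If each agent is paid its marginal contribution to the system objective, the result is a potential game \cite{shapley}, in which every optimal profile is a Nash equilibrium (NE). Other NE may be worse. For non-decreasing submodular objectives, Vetta \cite{vetta} shows that they retain at least half of the optimal value, and Seaton and Brown \cite{seaton} show that those close to this bound are fragile.

Singh and Brown \cite{abra} exploit this fragility with ABRA, in which an agent may pick any action within $\beta$ of a best response. Their main result \cite[Theorems 1 and 2]{abra} concerns two agents, $\beta<\frac12$ and optimal value 1. It places every absorbing state above $\frac12+\beta$, and it bounds the worst and best values in any recurrent class that contains no optimal profile. Their proof applies an inequality between pairs of profiles \cite[Lemma 2]{abra} three times, at different profiles. It splits into cases according to which agent can move into a given profile, locates a predecessor of that profile, obtains one bound by contradiction, and obtains the other by a separate argument. The extended version \cite{tnbr} covers more general action selection rules and builds on the same lemma. We know of no other proof.

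In this work, we compare every profile with just two constants: the values $v_1\ge v_2$ that the two actions of an optimal profile attain \textit{alone}. For two agents, the worst value $m$ and the best value $M$ in a recurrent class with no optimal profile satisfy
\[
M>v_1+\beta,\qquad m>v_2,\qquad m>v_1-\beta .
\]
These are read off from one forward run of the algorithm, with no case analysis and no use of submodularity. Submodularity enters once, to give $v_1+v_2\ge1$, and the bounds of \cite{abra} then follow by addition. Since the constants do not depend on the profile or the class, the trade-off between different classes is one more addition. Averaging over the two agents also gives a bound on the expected objective, a quantity that \cite{abra} studies by simulation.

Several ingredients come from \cite{abra}. The observation that an optimal action is never selectable in such a class is (13)--(14) there. The inequality $v_1+v_2\ge1$ is a step inside the proof of Lemma~2 there, and the fact that one agent loses at most $\beta$ after a move of the other is used there as well, notably for Lemma~1. Our contribution is to organise the argument around $v_1$ and $v_2$, which makes the other steps unnecessary. The study of stationary values on recurrent classes of best-response dynamics goes back to Goemans, Mirrokni and Vetta \cite{sink}.

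\section{Model}

We use the model of \cite{abra}. Agent $i\in\{1,2\}$ has a finite action set $\A_i$, whose members are subsets of a ground set. The \textit{value} of a profile $a=(a_1,a_2)$ is $W(a_1,a_2):=W(a_1\cup a_2)$. The set function $W$ is normalised, non-decreasing and submodular: $W(\varnothing)=0$ and, for all sets $S\subseteq S'$ and $T$,
\begin{equation}\label{eqn_submod}
\begin{gathered}
W(S)\le W(S'),\\
W(S'\cup T)-W(S')\le W(S\cup T)-W(S).
\end{gathered}
\end{equation}
Agent $i$ has utility $U_i(a):=W(a)-W(a_{-i})$, where $a_{-i}$ is the other agent's action. The subtracted term does not depend on $a_i$, so the utility difference between two actions of agent $i$ equals their difference in value.

Fix an optimal profile $o=(o_1,o_2)$, with $W$ scaled so that $W(o)=1$. Put $v_i:=W(o_i)$, and number the agents so that $v_1\ge v_2$. Then, for both $i$ and all $a_{-i}$,
\begin{equation}\label{eqn_v}
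W(o_i,a_{-i})\ge v_i \qquad\mbox{and}\qquad v_1+v_2\ge1 .
\end{equation}
The first inequality is monotonicity. The second is \eqref{eqn_submod} with $S=\varnothing$, $S'=o_1$ and $T=o_2$. We need nothing else from \eqref{eqn_submod}.

\section{Approximate Best Response Algorithm}

Fix a noise parameter $\beta\in[0,\frac12)$ and a rationality parameter\footnote{Only $p<1$ is written in \cite{abra}, but the proofs there use that best responses have positive probability. This is necessary. Take $\beta>0$ and an additive objective in which each agent has two actions, worth $\frac12$ and $\frac12-\beta$. For $p=0$, the pair of inferior actions is absorbing and is not an NE.} $p\in(0,1)$. Call $a_i$ \textit{admissible} against $a_{-i}$ if
\begin{equation}\label{eqn_adm}
W(a_i,a_{-i})\ \ge\ \max_{x\in\A_i}W(x,a_{-i})-\beta .
\end{equation}
At each step of ABRA, a uniformly chosen agent makes a \textit{move}. With probability $p$ it draws uniformly from its best responses. Otherwise it draws uniformly from its other admissible actions, or from its best responses if there are no others. Thus the possible moves are exactly those to admissible actions. A move may leave the profile unchanged. We say that it \textit{ends above} $c$ if the resulting profile has value greater than $c$.

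The profiles form a finite Markov chain. We use the standard facts that the chain cannot leave a recurrent class, and that once inside, it almost surely visits every profile of the class infinitely often (see \cite{norris}). As in \cite{abra}, a recurrent class is \textit{optimal} if it contains a profile of value 1, and \textit{sub-optimal} otherwise. For a recurrent class $\R$, write
\[
m(\R):=\min_{a\in\R}W(a),\qquad M(\R):=\max_{a\in\R}W(a).
\]

\section{Main results}

All statements refer to the two-agent setting above, with $0\le\beta<\frac12$ and $0<p<1$, and are proved in the Appendix. Theorems \ref{thm_abs} and \ref{thm_sub} together contain the main result of \cite{abra}. The results of this section depend only on which moves are possible. They therefore hold for any rule whose support is exactly the set of admissible actions, which is the generality of \cite{tnbr}.

\subsection{Absorbing states}

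We begin with \cite[Theorem 1]{abra}.

\begin{theorem}\label{thm_abs}
Every absorbing state $a$ of ABRA is an NE and satisfies $W(a)>\frac12+\beta$.
\end{theorem}
\vspace{2mm}

An absorbing state is a recurrent class with one element, so this will follow from the next result.

\subsection{Sub-optimal classes}

\begin{theorem}\label{thm_sub}
Let $\R$ be a sub-optimal class, and let $m=m(\R)$ and $M=M(\R)$. Then
\begin{equation}\label{eqn_three}
M>v_1+\beta,\qquad m>v_2,\qquad m>v_1-\beta ,
\end{equation}
and consequently
\begin{equation}\label{eqn_main}
M>\tfrac12+\beta,\quad m>\tfrac12-\tfrac\beta2,\quad m+M>1+\beta .
\end{equation}
Moreover, every profile of value $M$ in $\R$ is an NE.
\end{theorem}
\vspace{2mm}

If $m=\frac12-\delta$, the last inequality in \eqref{eqn_main} reads $M>\frac12+\delta+\beta$. Hence the last two inequalities in \eqref{eqn_main} give both assertions of \cite[Theorem 2]{abra}, with no restriction on $\delta$.

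\subsection{Optimal classes}

The same argument gives \cite[Lemma 1 and Theorem 3]{abra}. Let $\underline{x}:=\min_i\min_{a_{-i}}W(o_i,a_{-i})$.

\begin{theorem}\label{thm_opt}
Every optimal class $\R^*$ satisfies
\begin{equation}\label{eqn_opt}
m(\R^*)\ge\max\{\underline{x}-\beta,\ 1-\underline{x}-2\beta\}\ge\tfrac12-\tfrac{3\beta}2 .
\end{equation}
If $m(\R^*)=\frac12-\frac{3\beta}2$, then $\underline{x}=\frac12-\frac\beta2$.
\end{theorem}
\vspace{2mm}

The guarantee is lower by $\beta$ than the one for sub-optimal classes, because $o_i$ may now be admissible.

\subsection{Trade-off between classes}

The constants $v_1$ and $v_2$ are shared by all classes of a game, so a poor profile in one class forces a good NE in every sub-optimal class.

\begin{proposition}\label{prop_trade}
If $\R$ is a sub-optimal class, then
\begin{equation}\label{eqn_trade}
m(\R^*)+M(\R)>1,\qquad m(\R')+M(\R)>1+\beta
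\end{equation}
for every optimal class $\R^*$ and every sub-optimal class $\R'$.
\end{proposition}
\vspace{2mm}

The first inequality gives \cite[Theorem 5]{tnbr}. When $m(\R^*)=\frac12-\frac{3\beta}2$, it gives $M(\R)>\frac12+\frac{3\beta}2$, which is \cite[Proposition 1]{abra}.

\section{Expected Objective and an Example}

Nothing in this section is needed for the results above.

\subsection{Role of the rationality parameter}

A sub-optimal class may contain values below $\frac12$, but its long-run average is always above $\frac12$.

\begin{proposition}\label{prop_mean}
The stationary distribution $\pi$ of ABRA on a sub-optimal class satisfies $E_\pi[W]>\frac12+p\beta$.
\end{proposition}

\subsection{A game that nearly attains the bounds}

Let $0<\beta<\frac13$, $w=\frac{1-\beta}2$ and $0<\epsilon<\frac{1-3\beta}4$. Take six resources $P,Q,X,Y,E,F$ with weights $w,\,w-\beta,\,\beta,\,\beta,\,\epsilon,\,\epsilon$ respectively. Let $W(S)$ be the total weight of $S$, which satisfies \eqref{eqn_submod}, and let
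\begin{align*}
\A_1&=\big\{\{P,X\},\ \{X,Y,E\},\ \{E\}\big\},\\
\A_2&=\big\{\{Q,Y\},\ \{P,X,F\},\ \{P,F\}\big\}.
\end{align*}
With agent 1 choosing the row, the values are
\[
\begin{bmatrix}
1 & w+\beta+\epsilon & w+\beta+\epsilon\\
w+\beta+\epsilon & w+2\beta+2\epsilon & w+2\beta+2\epsilon\\
w+\epsilon & w+\beta+2\epsilon & w+2\epsilon
\end{bmatrix}.
\]
Entry $(1,1)$ is the unique optimum, with $v_1=w+\beta$ and $v_2=w$. In each of the last two rows and columns, the first entry is $\beta+\epsilon$ below the largest, so no move leaves the lower right $2\times2$ block. The moves
\[
(2,2)\to(3,2)\to(3,3)\to(2,3)\to(2,2)
\]
are all possible. The block is therefore a sub-optimal class, with $m=w+2\epsilon$ and $M=w+2\beta+2\epsilon$. Each inequality in \eqref{eqn_three} has slack $2\epsilon$, and $v_1+v_2=1$. Letting $\epsilon\to0$ shows that, for $0<\beta<\frac13$, the bounds on $m$ and $m+M$ in \eqref{eqn_main} cannot be raised.

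\section{Conclusions}

For two agents, the guarantees of ABRA come from a fixed floor under each agent's moves. In a sub-optimal class, this floor is the value of the agent's optimal action alone, and the two floors add up to at least the optimal value. Our bound $m>v_1-\beta$ uses that only one agent moves between consecutive moves of agent 1, and we make no claim for more than two agents.

\section*{APPENDIX}

\noindent\textbf{Proof of Theorem \ref{thm_sub}:}
Whenever $o_i$ is admissible, agent $i$ can move to it and the other agent can best-respond with $o_{-i}$. Since $o$ cannot be reached from $\R$, the action $o_i$ is never admissible there. So, for all $a\in\R$ and both $i$,
\begin{equation}\label{eqn_floor}
\max_{x\in\A_i}W(x,a_{-i})-\beta\ >\ W(o_i,a_{-i})\ \ge\ v_i .
\end{equation}
In words, \textit{inside $\R$, every move of agent $i$ ends above $v_i$, and every best response of agent $i$ ends above $v_i+\beta$}. In particular, $M>v_1+\beta$.

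Now watch the chain in $\R$ from the first move of agent~1 onward. Every move ends above $v_2$, as $v_1\ge v_2$. Each move of agent 1 ends at some $(a_1,a_2)$ of value above $v_1$. Until agent 1 moves again, agent 2 faces $a_1$ and has $a_2$ available, so by \eqref{eqn_adm} the value stays at least $W(a_1,a_2)-\beta>v_1-\beta$. The chain goes on to visit all of $\R$, so $m>v_2$ and $m>v_1-\beta$. This proves \eqref{eqn_three}. Adding, and using $2v_1\ge v_1+v_2\ge1$,
\begin{align*}
2M&>2(v_1+\beta)\ge1+2\beta,\\
2m&>v_2+(v_1-\beta)\ge1-\beta,\\
m+M&>v_2+(v_1+\beta)\ge1+\beta .
\end{align*}
Finally, a best response from a profile of value $M$ in $\R$ stays in $\R$ and so gains nothing. Hence that profile is an NE. \eop

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm_abs}:}
Best responses are possible moves and no move changes $a$, so $a$ is an NE. Either $W(a)=1>\frac12+\beta$, or $\{a\}$ is a sub-optimal class and \eqref{eqn_main} applies. \eop

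\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm_opt}:}
By \eqref{eqn_v} and \eqref{eqn_adm}, a move of agent $i$ from any profile ends at value at least $v_i-\beta$. Watch the chain in $\R^*$ from the first move of agent 1. As before, agent 2 never falls more than $\beta$ below the value left by agent 1, and all of $\R^*$ is visited. Therefore
\begin{equation}\label{eqn_opt_v}
m(\R^*)\ \ge\ \max\{v_2-\beta,\ v_1-2\beta\}.
\end{equation}
The numbers $x_i:=\min_{a_{-i}}W(o_i,a_{-i})\ge v_i$ also satisfy \eqref{eqn_v}. So \eqref{eqn_opt_v} also holds with $x_i$ in place of $v_i$, once the agents are numbered so that $x_1\ge x_2$. Then $x_2=\underline{x}$ and $x_1\ge1-\underline{x}$, which gives the first inequality in \eqref{eqn_opt}. The two terms of that maximum have mean $\frac12-\frac{3\beta}2$. This gives the second inequality, which is strict unless the two terms agree, that is, unless $\underline{x}=\frac12-\frac\beta2$. \eop

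\vspace{2mm}
\noindent\textbf{Proof of Proposition \ref{prop_trade}:}
We have $m(\R^*)\ge v_2-\beta$ by \eqref{eqn_opt_v} and $m(\R')>v_2$ by \eqref{eqn_three}. Add $M(\R)>v_1+\beta$ to each, and use $v_1+v_2\ge1$. \eop

\vspace{2mm}
\noindent\textbf{Proof of Proposition \ref{prop_mean}:}
Draw a profile from $\pi$ and take one step, so that the new profile also has law $\pi$. Agent $i$ moves with probability $\frac12$. By \eqref{eqn_floor}, its move ends above $v_i$, and with probability at least $p$ it ends above $v_i+\beta$. Hence $E_\pi[W]>\frac12(v_1+v_2)+p\beta\ge\frac12+p\beta$. \eop

\end{document}
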